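\documentclass[a4paper,10pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\proof}{\noindent {\bf Proof. }}
\newcommand{\eproof}{\hfill $\square$\medskip}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{Bloch ensembles over a compact frequency set are asymptotically controllable if and only if the set is Lebesgue null}
\author{Claude}
\date{Autonomous unpublished manuscript}

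\begin{abstract}
We consider non-interacting half-spins whose Larmor frequencies range over a set $\E\subset\R$ and which are driven by a common transverse field. Chittaro and Gauthier posed the problem of making every spin converge to the ``down'' position as time tends to infinity.

For compact $\E$, we prove that this can be done from every continuous initial profile if and only if $\E$ has Lebesgue measure zero. In that case the convergence can be made uniform, with arbitrarily small overshoot, by a smooth open-loop control of arbitrarily small amplitude and energy. If the frequencies are distributed according to a finite measure $\mu$, then $\mu$-almost every spin can be driven down, from every Borel profile, if and only if $\mu$ is singular.

The controls are obtained from a maximal inequality of Carleson type for the Bloch equation with small data, and from a fixed point argument that removes its exceptional set.
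\end{abstract}

\end{frontmatter}

\section{Introduction}

In ensemble control, one input has to steer a whole family of systems that differ by the value of a parameter. The basic example comes from NMR \cite{LK06,LK09}. It consists of half-spins which obey the Bloch equation, feel the same radio-frequency field, and have Larmor frequencies spread over a set $\E\subset\R$.

When $\E$ is a bounded interval, this ensemble is approximately controllable \cite{LK09,BCR}, and adiabatic pulses invert it with any prescribed accuracy \cite{ABS}. These results do not produce a trajectory that converges to the target, since correcting a small error may require a large excursion. The asymptotic schemes of Beauchard, Coron and Rouchon \cite{BCR} and of Beauchard, Pereira da Silva and Rouchon \cite{BPR} use $\pi$-pulses, which turn the whole ensemble over infinitely many times. Their convergence holds along a sequence of times, or in a frame that is flipped together with the spins.

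Chittaro and Gauthier \cite{CG} asked for a control under which each spin tends to the ``down'' position. For finite $\E$ they gave a feedback that achieves this from an open dense set of initial states. For countable $\E$ they obtained, from generic initial states, a sequence of feedbacks of increasing accuracy, and they left the case of an interval open. For recent work on the stabilization of \emph{linear} ensembles we refer to \cite{SW,BC}.

In this paper we determine the compact sets $\E$ for which the problem can be solved from every continuous initial profile: they are exactly the sets of Lebesgue measure zero (Theorem~\ref{th:main}). No condition on the dimension, the gaps or the arithmetic of $\E$ is needed. On a compact null set, one smooth control, as small as we wish in $L^\infty$ and in $L^2$, gives uniform convergence, and the distance of each spin from the target never exceeds its initial value by more than a prescribed $\varepsilon$. On a set of positive measure, no locally integrable control drives a constant profile down, unless it is down already. We also solve the problem for every initial state of every countable ensemble, and we show that its almost-everywhere version is solvable for all Borel profiles exactly when the frequency distribution is singular. Our controls are open-loop and depend on the initial profile.

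The necessity of the condition is the short half. It carries over to the nonlinear equation the analyticity obstruction found in \cite[Section 2.1]{BCR} for the linearized one, by an argument modelled on the theorems of Abel and Privalov.

Sufficiency is deep even for the linearized equation. In discrete time it then corresponds to Oberlin's theorem \cite{Ob}: every continuous function on a closed null subset of the circle is the restriction of a uniformly convergent Taylor series. That theorem is proved by duality, and rests on Carleson's theorem on Fourier series \cite{Ca66}. For the Bloch equation, the Fourier transform is replaced by the $SU(2)$ nonlinear Fourier transform \cite{Ts,AT}, long used in pulse design \cite{Ep}, and both ingredients have to be replaced.

The first replacement is a nonlinear maximal inequality. Nonlinear forms of Carleson's theorem have been studied in \cite{CK,MTT,Po,AMT}, mostly for $SU(1,1)$, where Denisov \cite{De} has shown that the strong form, which includes the phases, is false. We do not know a published inequality that would serve here, so we prove one for small bounded data (Proposition~\ref{prop:max}). The proof follows Carleson's scheme of levels and changes of frequency, with a selection of tiles as in \cite{LT}. In place of orthogonality we use the fact that minus the logarithm of the norm of the propagator is superharmonic in the frequency and superadditive in time. A logarithmic monotonicity of a related kind appears in the Cantor group model of \cite{MTT}.

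The maximal inequality leaves a small exceptional set, which could contain all of $\E$. The second replacement, for duality, is a fixed point argument. It produces data which are analytic wherever their own maximal function becomes large (Proposition~\ref{prop:step}).

Section~\ref{sec:statement} sets up the problem. Section~\ref{sec:positive} treats sets of positive measure, and Section~\ref{sec:null} treats null sets and ends with the main theorems.

\section{Statement of the problem}\label{sec:statement}

As in \cite{CG}, the spin of frequency $e$ is a unit vector $X_e=(X_e^1,X_e^2,X_e^3)\in S^2$ which satisfies
\begin{equation}\label{eq:bloch}
\dot X_e=\begin{pmatrix}0&-e&u_2\\ e&0&u_1\\ -u_2&-u_1&0\end{pmatrix}X_e .
\end{equation}
A \emph{control} is a locally integrable function $\uu=(u_1,u_2):[0,+\infty)\to\R^2$, and a \emph{profile} is a map $\bX:\E\to S^2$. We put $N=(0,0,1)$ and $S=-N$, and we call $\bX^-$ the profile identically equal to $S$. The geodesic distance from a point $X\in S^2$ to $S$ is denoted by $\theta(X)$, and Lebesgue measure by $|\cdot|$. The problem of \cite{CG} and its uniform version read as follows.

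\medskip
\noindent{\bf (P)} {\it Given an initial profile, find a control such that $\theta(X_e(t))\to0$ as $t\to+\infty$, for every $e\in\E$.}

\smallskip
\noindent{\bf (U)} {\it Given an initial profile, find a control such that $\sup_{e\in\E}\theta(X_e(t))\to0$ as $t\to+\infty$.}
\medskip

We shall need complex frequencies. In the stereographic coordinate $w=(X^1-iX^2)/(1-X^3)$, which vanishes at $S$, equation \eqref{eq:bloch} becomes $\dot w=-iew-q-\bar qw^2$, where $q=(u_2-iu_1)/2$. Hence $w=b/a$, where $\xi=(b,a)\in\C^2$ solves
\begin{equation}\label{eq:lin}
\dot b=-i\lambda b-qa,\qquad \dot a=\bar q\,b
\end{equation}
with $\lambda=e$. We identify a nonzero vector $(b,a)$ with the point $w=b/a$ of the sphere; thus $\bs=(0,1)$ represents $S$. The quantity
\[
d(\xi,\xi')=\frac{|\det(\xi,\xi')|}{|\xi||\xi'|}=\Big(1-\frac{|\langle\xi,\xi'\rangle|^2}{|\xi|^2|\xi'|^2}\Big)^{1/2}\le\frac{|\xi-\xi'|}{|\xi|}
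\]
is half the chordal distance, and is invariant under unitary matrices.

For $\lambda=x+iy\in\C$, let $\Phi_{t,s}(\lambda)$ be the propagator of \eqref{eq:lin} from time $s$ to time $t$. It is entire in $\lambda$, and differentiation gives
\begin{equation}\label{eq:basic}
\frac{d}{dt}|\xi|^2=2y|b|^2,\qquad \Phi_{t,s}(\bar\lambda)^*\,\Phi_{t,s}(\lambda)=\mathrm{Id},\qquad \det\Phi_{t,s}(\lambda)=\exp(-i\lambda(t-s)).
\end{equation}
So $\Phi_{t,s}(\lambda)$ is unitary if $y=0$, and is a contraction if $y\le0$ and $t\ge s$. By variation of constants,
\begin{equation}\label{eq:near}
\|\Phi_{t,s}(x+iy)-\Phi_{t,s}(x)\|\le\exp(|y||t-s|)-1 .
\end{equation}
We write $\C_+$ for the open upper half-plane.

\section{Positive measure case}\label{sec:positive}

\begin{theorem}\label{th:neg}
Let $\uu$ be any control, and let $X_e(0)=p\ne S$ for all $e\in\R$. Then the set of the frequencies $e$ such that $X_e(t)\to S$ is a Borel set of Lebesgue measure zero.
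\end{theorem}

\proof
The functions $e\mapsto\sup_{t\ge n}\theta(X_e(t))$ are lower semicontinuous, so the set is Borel. Suppose that it has positive measure. By Egorov's theorem, the convergence is uniform on a compact set $A$ with $|A|>0$. Choose $t_0>0$ such that $X_e^3(t)\le-4/5$ for $e\in A$ and $t\ge t_0$, and put
\[
\Omega=\{x+iy:\ y>\dist(x,A)\}.
\]
For $T>t_0$, let $w_T(\lambda)$ be the stereographic coordinate of $\Phi_{t_0,T}(\lambda)\bs$. We claim that $|w_T|\le2$ on $\overline\Omega$.

Let $\lambda=x+iy\in\overline\Omega$, and take $e\in A$ with $|x-e|\le y$. The point $Y(t)\in S^2$ represented by $\Phi_{t,T}(\lambda)\bs$ obeys \eqref{eq:bloch} with the additional terms $(x-e)N\times Y+y(N-Y^3Y)$. Therefore the scalar product $k=X_e\cdot Y$ satisfies
\[
\dot k=(x-e)\,X_e\cdot(N\times Y)+y\,(X_e^3-Y^3k),\qquad k(T)\ge4/5 .
\]
If $y=0$, then $k$ is constant. If $y>0$, then $\dot k\le\frac35y-\frac45y<0$ at every zero of $k$ in $[t_0,T]$, which is impossible at the last zero. In both cases $k(t_0)>0$. This forces $Y^3(t_0)\le3/5$, and the claim follows.

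Let $\xi=(\xi_1,\xi_2)$ be a unit vector representing $p$, so that $\xi_1\neq0$, and put $(b,a)=\Phi_{t_0,0}(\lambda)\xi$. The functions $b-aw_T$ are holomorphic in $\Omega$, continuous on $\overline\Omega$, and bounded on bounded sets uniformly in $T$. As $T\to+\infty$ they tend to zero uniformly on $A$, because for real $e$
\[
d\big(\Phi_{t_0,0}(e)\xi,\Phi_{t_0,T}(e)\bs\big)=d\big(\Phi_{T,0}(e)\xi,\bs\big).
\]
For large $L$, the set $\Omega\cap\{y<L\}$ is a Jordan domain with rectifiable boundary. In such a domain, boundary sets of positive length have positive harmonic measure (F.~and M.~Riesz, see \cite[Chapter VI]{GM}). By the two-constants theorem, $b-aw_T\to0$ throughout $\Omega$. Hence $|b(iy)|\le2|a(iy)|$ for all large $y$.

On the other hand, $(\beta,\alpha)=\exp(-yt)\Phi_{t,0}(iy)\xi$ has norm at most $1$ and solves $\dot\beta=-q\alpha$, $\dot\alpha=-y\alpha+\bar q\beta$. As $y\to+\infty$, dominated convergence gives first $\alpha(t)\to0$ for every $t>0$, and then $\beta(t_0)\to\xi_1\ne0$. This is a contradiction.
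\eproof

\section{Null measure case}\label{sec:null}

\subsection{The control associated with a Cauchy integral}

Let $\rho$ be a complex measure with compact support in $\{\im\zeta\le0\}$, and assume that
\begin{equation}\label{eq:r}
r(\lambda)=\int\frac{d\rho(\zeta)}{\lambda-\zeta}\qquad\text{satisfies}\qquad |r|\le\delta\le1\ \text{ on }\C_+ .
\end{equation}
Since $r(\lambda)=O(1/|\lambda|)$, the boundary values of $r$ have finite norm $\|r\|_2$ in $L^2(\R)$. The Poisson integral $P$ of $|r|^2$ satisfies
\begin{equation}\label{eq:P}
P(x+iy)\le\min\Big\{\delta^2,\ \frac{\|r\|_2^2}{\pi y}\Big\}.
\end{equation}
The next lemma is a form of the inverse scattering, or layer stripping, construction \cite{Ts,Ep}. We generate the control by an auxiliary ensemble with complex frequencies, closed by a feedback of the type used in \cite{CG}.

\begin{lemma}\label{lem:synth}
There is a continuous function $q$ on $[0,+\infty)$, which we extend by zero to negative times, such that
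\[
F_t(\lambda)=(b_t(\lambda),a_t(\lambda))=\Phi_{t,0}(\lambda)\,(r(\lambda),1)
\]
has the following properties, for all $t\in\R$ and $\lambda=x+iy\in\C_+$:
\begin{enumerate}[(i)]
\item $1\le|F_t(\lambda)|^2\le1+P(\lambda)$, and $F_t(x+iy)\to\bs$ as $y\to+\infty$;
\item $2y\,|\partial_\lambda F_t(\lambda)|\le\delta$ and $2y\int_0^\infty|b_s(\lambda)|^2ds\le\delta^2$;
\item $\|q\|_\infty\le\|\rho\|$ and $2\pi\|q\|_2^2\le\|r\|_2^2$, where $\|\rho\|$ is the total variation.
\end{enumerate}
For measures carried by a fixed compact set, $q$ depends continuously on $\rho$, uniformly on bounded time intervals.
\end{lemma}

\proof
For $\zeta$ in a compact subset $\Gamma$ of $\{\im\zeta\le0\}$ carrying $\rho$, consider
\[
\dot\beta=-i\zeta\beta-q\alpha,\qquad\dot\alpha=\bar q\beta,\qquad(\beta,\alpha)|_{t=0}=(1,0),\qquad q=-i\int\beta\,d\rho .
\]
This is a polynomial differential equation in the Banach space $C(\Gamma,\C^2)$, and it depends continuously on $\rho$. By \eqref{eq:basic}, $|\beta|^2+|\alpha|^2\le1$. So the solution exists for all $t\ge0$, and $|q|\le\|\rho\|$. The pair
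\[
\int\frac{\beta\,d\rho}{\lambda-\zeta},\qquad1+\int\frac{\alpha\,d\rho}{\lambda-\zeta}
\]
solves \eqref{eq:lin} with initial value $(r,1)$, so it equals $F_t$. In particular $F_t\to\bs$ at infinity, and $F_t$ is bounded on $\C_+$. For $t<0$ the same is clear from $F_t=(\exp(-i\lambda t)r,1)$.

On the real axis $|F_t|^2=1+|r|^2$ almost everywhere, which gives the upper bound in (i). The lower bound is evident for $t\le0$, and $|F_t|^2$ increases at the rate $2y|b_t|^2$. This proves (i) and the second part of (ii). A bounded holomorphic function on the unit disc satisfies $|F(0)|^2+|F'(0)|^2\le\|F\|_{H^2}^2$. On $\C_+$ this reads $|F_t|^2+4y^2|\partial_\lambda F_t|^2\le1+P$, and the first part of (ii) follows.

Finally, $\frac d{dt}\int\alpha\,d\rho=i|q|^2$, so that $a_t(iy)=1+y^{-1}\int_0^t|q|^2+O(y^{-2})$. Comparing with (i) and \eqref{eq:P} as $y\to+\infty$, we obtain (iii).
\eproof

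\subsection{A maximal inequality}

We keep the notation of Lemma~\ref{lem:synth}, and we aim at bounding $b_t(x+iy)$ for all $t$ and $y$ at once, outside a small set of $x$. From now on $\delta\le\delta_0$, where $\delta_0$ is a sufficiently small absolute constant. The letters $C,c$ denote positive absolute constants, independent of $\delta_0$.

Along with the holomorphic function $F_t$, consider the antiholomorphic function $G_t(\lambda)=\Phi_{t,0}(\bar\lambda)\bs$ on $\C_+$; it equals $\bs$ for $t\le0$. By \eqref{eq:basic}, $|G_t|\le1$ and $\langle F_t,G_t\rangle=1$. Putting $D_t=d(F_t,G_t)$, we deduce that
\begin{equation}\label{eq:D}
|G_t|^2\ge\frac1{1+P},\qquad D_t^2\le P .
\end{equation}
To first order in $q$, the quantity $D_t(x+iy)$ is the modulus of the windowed Fourier coefficient $\int q(s)\exp(ixs-y|s-t|)\,ds$. For a bounded interval $J$ with endpoints $s\le t$, we define
\[
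\HH(J,\lambda)=-\log\|\Phi_{t,s}(\bar\lambda)\|,\qquad\lambda\in\C_+ .
\]

\begin{lemma}\label{lem:H}
\begin{enumerate}[(i)]
\item $\HH(J,\cdot)$ is continuous and superharmonic, and $0\le\HH(J,\cdot)\le P/2$.
\item If $J_1,\dots,J_m\subset J$ are disjoint intervals, then $\sum_k\HH(J_k,\cdot)\le\HH(J,\cdot)$.
\item Let $0<\tau\le\delta_0$ and $\kappa=\tau^2/16$. If $D_t(\lambda)>\tau$ and $J\supset[t-\frac1{\tau y},t+\frac1{\tau y}]$, where $y=\im\lambda$, then $\HH(J,\cdot)\ge\tau^2/4$ on the disc $\Delta(\lambda)=\{\zeta:|\zeta-\lambda|\le\kappa|\zeta-\bar\lambda|\}$.
\end{enumerate}
\end{lemma}

\proof
The logarithm of the norm of an antiholomorphic matrix function is subharmonic. Moreover $1\ge\|\Phi_{t,s}(\bar\lambda)\|\ge|G_t|/|G_s|\ge(1+P)^{-1/2}$. This proves (i). Part (ii) follows from (i) and the submultiplicativity of the norm.

For (iii), put $t_\pm=t\pm\frac1{\tau y}$, $M_-=\Phi_{t,t_-}(\bar\lambda)$ and $M_+=\Phi_{t_+,t}(\bar\lambda)$. These are contractions with $|\det M_\pm|=\exp(-1/\tau)$, and
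\[
M_-G_{t_-}=G_t,\qquad M_+^*F_{t_+}=F_t .
\]
If $M$ is a $2\times2$ matrix and $M\xi=\xi'\neq0$, the component of $Mv$ orthogonal to $\xi'$ has length $|\det(Mv,M\xi)|/|\xi'|\le|\det M||v||\xi|/|\xi'|$. Let $\Pi_F$ and $\Pi_G$ be the orthogonal projections on $F_t(\lambda)$ and $G_t(\lambda)$. It follows that $M_--\Pi_GM_-$ and $M_+-M_+\Pi_F$ have norm at most $2\exp(-1/\tau)$. Hence
\[
\|M_+M_-\|\le\|\Pi_F\Pi_G\|+4\exp(-1/\tau)\le\sqrt{1-\tau^2}+4\exp(-1/\tau)\le1-\tfrac38\tau^2 .
\]
By the Schwarz lemma, the contraction $\Phi_{t_+,t_-}(\bar\zeta)$ differs from $M_+M_-$ by at most $2\kappa$ when $\zeta\in\Delta(\lambda)$. Its norm is therefore at most $1-\tau^2/4$, and (ii) concludes the proof.
\eproof

For a dyadic interval $I\subset\R$, let $3I$ be the concentric interval three times as long, and consider the closed boxes
\[
Q_I=\overline I\times\big[\tfrac12|I|,|I|\big],\qquad Q_I^*=\overline{3I}\times\big[\tfrac14|I|,2|I|\big]
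\]
in $\C_+$. We call $\lambda_I$ the midpoint of the top side of $Q_I$. A pair $(I,t)$ is \emph{$\tau$-light} if $D_t\le\tau$ on $Q_I^*$, and \emph{$\tau$-heavy} otherwise. The next lemma plays the role of Bessel's inequality.

\begin{lemma}\label{lem:count}
For $0<\tau\le\delta_0$ there is a countable family $\mathcal F(\tau)$ of pairs $(I,s)$ such that
\[
\sum_{(I,s)\in\mathcal F(\tau)}|I|\le\tau^{-3}\|r\|_2^2
\]
and such that, for every $\tau$-heavy pair $(I',t)$, some $(I,s)\in\mathcal F(\tau)$ satisfies $I'\subset I$ and $|I'||t-s|\le\tau^{-2}$.
\end{lemma}

\proof
Let $K\ge16$ be an absolute constant, to be fixed below. Two pairs $(I,s)$ and $(I',s')$ with $|I'|\le|I|$ are called \emph{close} if $\dist(I,I')\le K|I|$ and $|I'||s-s'|\le K/\tau$. By \eqref{eq:P} and \eqref{eq:D}, the intervals of heavy pairs have bounded length. Starting from the largest length, we select at each length a maximal set of heavy pairs which are close neither to each other nor to the pairs already selected. Every heavy pair is then close to a selected pair whose interval is at least as long.

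We claim that every finite set of selected pairs $(I_j,s_j)$ satisfies
\begin{equation}\label{eq:bessel}
\sum_j|I_j|\le C\tau^{-2}\log(1/\tau)\,\|r\|_2^2 .
\end{equation}
Granting this, we obtain $\mathcal F(\tau)$ by replacing each selected $(I,s)$ with all the pairs $(I'',s)$ such that $|I''|=|I|$ and $\dist(I,I'')\le K|I|$.

To prove \eqref{eq:bessel}, choose $\lambda_j\in Q_{I_j}^*$ with $D_{s_j}(\lambda_j)>\tau$, and put
\[
\Delta_j=\Delta(\lambda_j),\qquad J_j=\Big[s_j-\frac4{\tau|I_j|},\,s_j+\frac4{\tau|I_j|}\Big].
\]
By Lemma~\ref{lem:H}, $\HH(J_j,\cdot)\ge\tau^2/4$ on $\Delta_j$. Let $B$ be a planar Brownian motion started at $iL$, with $L$ large, and killed on $\R$.

\emph{Collecting indices.} Let $V_0$ be a bounded interval containing all the $J_j$, and let $\sigma_0=0$. Given $V_m$ and $\sigma_m$, let $\sigma_{m+1}$ be the first time not before $\sigma_m$ at which $B$ lies in a disc $\Delta_j$ with $J_j\subset V_m$. If this time is finite, we \emph{collect} the least such $j$ and put $V_{m+1}=V_m\setminus J_j$. Define $\HH(V_m,\cdot)$ by summing over the components of $V_m$, and put $z_m=\mathbb E[\HH(V_m,B_{\sigma_m});\sigma_m<\infty]$. Lemma~\ref{lem:H}(ii), the strong Markov property and optional stopping give
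\[
z_{m+1}+\frac{\tau^2}4\,\mathbb P(\sigma_{m+1}<\infty)\le\mathbb E\big[\HH(V_m,B_{\sigma_{m+1}});\sigma_{m+1}<\infty\big]\le z_m .
\]
Summing over $m$, we see that the number $\nu$ of collected indices satisfies
\begin{equation}\label{eq:upper}
\frac{\tau^2}4\,\mathbb E\nu\le\HH(V_0,iL)\le\frac{\|r\|_2^2}{2\pi L}.
\end{equation}

\emph{Many indices are collected.} Starting from $\zeta\notin\Delta_j$, Brownian motion visits $\Delta_j$ with probability
\begin{equation}\label{eq:green}
\frac1{2\log(1/\kappa)}\log\Big(1+\frac{4\im\zeta\,\im\lambda_j}{|\zeta-\lambda_j|^2}\Big).
\end{equation}
For large $L$, the probability $p_j$ that $B$ visits $\Delta_j$ is therefore comparable to $|I_j|/(L\log(1/\kappa))$.

Say that two distinct indices \emph{conflict} if their time intervals meet. Fix $j$, and let $\mathcal N_j$ be the set of the indices $k$ in conflict with $j$ such that $|I_k|\le|I_j|$. For $k\in\mathcal N_j$ we have $|I_k||s_k-s_j|\le8/\tau$. Since selected pairs are not close, $\dist(I_j,I_k)>K|I_j|$. If $k,k'\in\mathcal N_j$ are distinct and $|I_{k'}|\le|I_k|$, then $|I_{k'}||s_k-s_{k'}|\le16/\tau$, so $I_k$ and $I_{k'}$ are disjoint for the same reason. By \eqref{eq:green} and the strong Markov property,
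\[
\sum_{k\in\mathcal N_j}\mathbb P(B\text{ visits }\Delta_j\text{ and }\Delta_k)\le C\sum_{k\in\mathcal N_j}(p_j+p_k)\frac{|I_j||I_k|}{\dist(I_j,I_k)^2}\le\frac CK\,p_j .
\]
We fix $K$ so that the last constant is at most $1/4$. An index is certainly collected if $B$ visits its disc and no disc of a conflicting index. Hence $\mathbb E\nu\ge\sum_jp_j-2\sum_jp_j/4=\frac12\sum_jp_j$. Together with \eqref{eq:upper}, this gives \eqref{eq:bessel}.
\eproof

Along light pairs with a fixed time, $F_s$ obeys an inequality of John--Nirenberg type. The martingale in the proof is a variant of the one attached to Bloch functions by Makarov \cite{Ma}.

\begin{lemma}\label{lem:JN}
Let $0<\tau\le\delta_0$, let $s\in\R$, and let $I$ be a dyadic interval.
\begin{enumerate}[(i)]
\item If $(I,s)$ is $\tau$-light, then $F_s(Q_I)$ has $d$-diameter at most $C\tau$.
\item Let $Z(I,s,\tau)$ be the union of the dyadic intervals $I'\subset I$ such that $d(F_s(\lambda_{I'}),F_s(\lambda_I))>\tau^{3/4}$ and $(I'',s)$ is $\tau$-light for all dyadic $I''$ with $I'\subset I''\subset I$. Then
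\[
|Z(I,s,\tau)|\le2\exp(-c\tau^{-1/4})\,|I| .
\]
\end{enumerate}
\end{lemma}

\proof
(i) Apply the same constant unitary matrix to $F_s$ and $G_s$, and call $\phi$ and $\psi$ the stereographic coordinates of the resulting vectors. Take any such matrix for which $|\phi(\lambda_I)|\le1/2$. By Lemma~\ref{lem:synth}(ii) and \eqref{eq:D}, $|\phi|,|\psi|\le1$ on $Q_I^*$. There $\phi$ is holomorphic, $\psi$ is antiholomorphic, and the harmonic function $\phi-\psi$ is bounded by $2\tau$. Its derivatives with respect to $\lambda$ and $\bar\lambda$ are those of $\phi$ and of $-\psi$. The interior gradient estimate then gives
\begin{equation}\label{eq:grad}
|\phi-\psi|+y|\nabla\phi|+y|\nabla\psi|\le C\tau\qquad\text{on }Q_I,
\end{equation}
which implies (i).

(ii) We may assume that $(I,s)$ is light. Choose the unitary matrix so that $\phi(\lambda_I)=0$. Let $\Lambda\ge1$ be a large absolute constant, with $\Lambda\delta_0\le1/4$. Call a dyadic interval $I'\subset I$ \emph{active} if, for every dyadic $I''$ with $I'\subset I''\subset I$, the pair $(I'',s)$ is light and $d(F_s(\lambda_{I''}),F_s(\lambda_I))\le\Lambda\tau$. On the union $\mathcal Q$ of the boxes $Q_{I'}$ of active intervals, \eqref{eq:grad} holds and $|\phi|,|\psi|\le C\Lambda\tau$. The function $H=\re(\phi\bar\psi)$ is harmonic near $\mathcal Q$, because $\phi\bar\psi$ is holomorphic, and
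\[
\big|H-|\phi|^2\big|+y|\nabla H|\le C\Lambda\tau^2\qquad\text{on }\mathcal Q .
\]
Put $g=y\,\partial_xH$ on $\mathcal Q$ and $g=0$ elsewhere. If $I'=[x_0,x_1)$ is active, or is a child of an active interval, define
\[
m(I')=\frac1{|I'|}\int_{x_0}^{x_1}(H-y\,\partial_yH)(x+i|I'|)\,dx-\frac1{|I'|}\int_0^{|I'|}\big(g(x_1+iy)-g(x_0+iy)\big)\,dy .
\]
Then $\big|m(I')-|\phi(\lambda_{I'})|^2\big|\le C_1\Lambda\tau^2$, with $C_1$ absolute. On $\mathcal Q$ we have $\partial_y(H-y\,\partial_yH)=y\,\partial_x^2H$. Integrating this identity over $Q_{I'}$ shows that, for active $I'$, the value $m(I')$ is the mean of the values at the two children. Thus $m+C_1\Lambda\tau^2$, stopped at the maximal non-active intervals, is a nonnegative dyadic martingale, and
\[
\sum_{I'\text{ maximal non-active}}|I'|\,|\phi(\lambda_{I'})|^2\le2C_1\Lambda\tau^2|I| .
\]
Call \emph{successors} of $I$ the maximal non-active intervals $I'$ with $d(F_s(\lambda_{I'}),F_s(\lambda_I))>\Lambda\tau$. They satisfy $|\phi(\lambda_{I'})|>\Lambda\tau$, so their total length is at most $|I|/2$ once $\Lambda\ge4C_1$. By (i), they also satisfy $d(F_s(\lambda_{I'}),F_s(\lambda_I))\le(\Lambda+C)\tau$.

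We now repeat the construction inside each light successor. If $n(\Lambda+C)\tau\le\tau^{3/4}$, then $Z(I,s,\tau)$ is covered by the successors of the $n$-th generation, whose total length is at most $2^{-n}|I|$.
\eproof

\begin{proposition}\label{prop:max}
If \eqref{eq:r} holds with $\delta\le\delta_0$, then
\[
\Big|\Big\{x\in\R:\ \sup_{t\ge0,\ y>0}|b_t(x+iy)|>\sqrt\delta\Big\}\Big|\le\|r\|_2^2 .
\]
\end{proposition}

\proof
Put $\tau_n=2^{-n}\delta$ and $\mathcal F_n=\mathcal F(\tau_1)\cup\dots\cup\mathcal F(\tau_n)$. By \eqref{eq:D} no pair is $\tau_0$-heavy, and we put $\mathcal F_0=\emptyset$. By Lemmas~\ref{lem:count} and~\ref{lem:JN}, the set
\[
Z=\bigcup_{n\ge1}\ \bigcup_{(I,s)\in\mathcal F_n}Z(I,s,\tau_{n-1})
\]
has measure at most $\sum_{n\ge1}4\tau_n^{-3}\exp(-c\tau_{n-1}^{-1/4})\|r\|_2^2$. This is at most $\|r\|_2^2$ if $\delta_0$ is small.

Fix $x\notin Z$ and $t\ge0$. For $k\in\mathbb Z$, let $I_k$ be the dyadic interval of length $2^{-k}$ containing $x$, and define
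\[
k_n=\inf\big\{k:\ I_k\subset I\text{ and }|t-s|\le2^k\tau_n^{-2}\text{ for some }(I,s)\in\mathcal F_n\big\}.
\]
Then $+\infty=k_0\ge k_1\ge\cdots$, and each $k_n$ is greater than $-\infty$. By Lemma~\ref{lem:count}, the pair $(I_k,t)$ is $\tau_n$-light whenever $k<k_n$. We claim that, for every $n\ge1$,
\begin{equation}\label{eq:diam}
\operatorname{diam}_d\big\{F_t(x+iy):\ y>0,\ 2^{-k_{n-1}}\le y\le2^{-k_n}\big\}\le C\tau_n^{3/4}.
\end{equation}

We may assume $k_n<k_{n-1}$. The range of $y$ consists of the segments $[2^{-k-1},2^{-k}]$ with $k_n\le k<k_{n-1}$. By Lemma~\ref{lem:JN}(i), each of them contributes at most $C\tau_n$. With $m=\lceil3\log_2(1/\tau_n)\rceil$, it is therefore enough to treat the segments with
\begin{equation}\label{eq:range}
k_n+m\le k\le k_{n-1}-2,
\end{equation}
and we may assume that there is at least one. Let $(I,s)\in\mathcal F_n$ realize the infimum $k_n$.

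We first check that $(I_l,s)$ is $\tau_{n-1}$-light for every integer $l\le k_{n-1}-2$. If not, some $(I',s')\in\mathcal F_{n-1}$ satisfies $I_l\subset I'$ and $|s-s'|\le2^l\tau_{n-1}^{-2}$. We also have $|t-s|\le2^{k_n+2}\tau_{n-1}^{-2}$. So, for $k=1+\max\{l,k_n+2\}$, we get $I_k\subset I'$ and $|t-s'|\le2^k\tau_{n-1}^{-2}$. Since $k<k_{n-1}$, this contradicts the definition of $k_{n-1}$.

As $x\notin Z(I,s,\tau_{n-1})$, it follows that $d(F_s(\lambda_{I_k}),F_s(\lambda_I))\le\tau_{n-1}^{3/4}$ for all $k$ in \eqref{eq:range}. By Lemma~\ref{lem:JN}(i), the values of $F_s(x+iy)$ on the corresponding segments form a set of diameter at most $C\tau_n^{3/4}$. On these segments $y|t-s|\le2^{-m}\tau_n^{-2}\le\tau_n$, so \eqref{eq:near} gives
\[
d\big(F_t(x+iy),\,\Phi_{t,s}(x)F_s(x+iy)\big)\le2\tau_n .
\]
The matrix $\Phi_{t,s}(x)$ is unitary and independent of $y$. This proves \eqref{eq:diam}.

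If $k<\inf_nk_n$, then $(I_k,t)$ is light at every level, and $F_t$ represents a single point of the sphere on $Q_{I_k}$. Hence we can sum \eqref{eq:diam} over $n$, and the whole curve $y\mapsto F_t(x+iy)$ has diameter at most $C\delta^{3/4}$. It tends to $\bs$ as $y\to+\infty$. Therefore $|b_t|=|F_t|\,d(F_t,\bs)\le C\delta^{3/4}\le\sqrt\delta$ along it.
\eproof

\subsection{Removing the exceptional set}

We use the Rudin--Carleson theorem \cite{Ru,Ca57}: a continuous function on a closed null subset of the unit circle extends, with the same supremum norm, to a function continuous on the closed disc and holomorphic inside.

\begin{proposition}\label{prop:step}
There is an absolute constant $\gamma>0$ with the following property. Let $\E$ be a nonempty compact null set, let $0<\delta\le\delta_0$ and $\eta>0$, and let $v:\E\to\C$ be continuous with $\max|v|<\delta/2$. Then there are $T>0$, a continuous control on $[0,T]$ with $\|\uu\|_\infty,\|\uu\|_2\le\eta$, and solutions $Y_e$ of \eqref{eq:bloch} such that, for all $e\in\E$,
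\begin{enumerate}[(i)]
\item the stereographic coordinate $r(e)$ of $Y_e(0)$ satisfies $|r(e)-v(e)|\le\frac25|v(e)|+\eta$;
\item $\theta(Y_e(t))\le C\delta^\gamma$ for $0\le t\le T$;
\item $\theta(Y_e(T))\le\eta$.
\end{enumerate}
\end{proposition}

\proof
\emph{Step 1: a family of data.} By the Rudin--Carleson theorem and polynomial approximation, there is a polynomial $W$ in $(\lambda-i)/(\lambda+i)$ such that $|W-v|\le\eta/2$ on $\E$ and $|W|\le\delta/2$ on $\overline{\C_+}$. Choose $\ell_0\in(0,1)$ such that $|W|\le\delta$ on $\{\im\lambda\ge-\ell_0\}$.

Let $U=\{x:\dist(x,\E)<3\ell\}$. As $\E$ is compact and null, $|U|\to0$ when $\ell\to0$. We take $\ell>0$ so small that $|U|<\ell_0$. Let $\chi$ be the continuous function equal to $1$ on $[-2,2]$, equal to $0$ outside $(-3,3)$, and affine in between. Put $f_0(x)=\chi(\dist(x,\E)/\ell)$ and $R=3+\max_{e\in\E}|e|$. Let $\mathcal K$ be the set of the $(1/\ell)$-Lipschitz functions $f$ on $\R$ such that
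\[
f_0\le f\le1,\qquad f=0\text{ outside }[-R,R],\qquad\int f\le2|U| .
\]
It is convex, it contains $f_0$, and it is compact for the uniform norm. For $f\in\mathcal K$ define
\[
h_f(\lambda)=\frac i\pi\int\frac{f(x)}{\lambda-x}\,dx,\qquad r_f=W\,\big(1-\exp(-h_f)\big).
\]
On $\C_+$, the real part of $h_f$ is the Poisson integral of $f$. Since $f$ is Lipschitz, $h_f$ extends continuously to $\overline{\C_+}$, and $\|h_f\|_2^2=2\|f\|_2^2\le4|U|$. For $\re h\ge0$ we have $|1-\exp(-h)|\le\min\{2,|h|\}$. Hence
\begin{equation}\label{eq:rf}
|r_f|\le\delta\ \text{ on }\C_+,\qquad\|r_f\|_2^2\le\delta^2|U| .
\end{equation}
The function $r_f$ is holomorphic outside the half-disc $\{|\lambda|\le R+1,\ \im\lambda\le0\}$ and vanishes at infinity. Cauchy's formula on the boundary of this half-disc puts $r_f$ in the form \eqref{eq:r}, with $|d\rho_f|=|r_f||d\zeta|/2\pi$. The measure $\rho_f$ depends continuously on $f$ in total variation, by the $L^2$ continuity of the Hilbert transform. By \eqref{eq:rf}, and because $|h_f|\le2|U|/\pi$ on the half-circle, $\|\rho_f\|\to0$ as $\ell\to0$, uniformly in $f\in\mathcal K$.

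Let $\uu_f$ and $F_t^f=(b_t^f,a_t^f)$ be given by Lemma~\ref{lem:synth}. We fix $\ell$ so small that $\|\uu_f\|_\infty,\|\uu_f\|_2\le\eta$ for all $f\in\mathcal K$.

\emph{Step 2: analytic continuation.} Suppose that $f\in\mathcal K$ equals $1$ on an interval $[e-2y,e+2y]$. Then $4y\le2|U|$, so $2y<\ell_0$. The reflection formula $h_f(\lambda)=2-\overline{h_f(\bar\lambda)}$ continues $h_f$ from $\C_+$ to the disc $|\lambda-e|<2y$, with nonnegative real part. So $r_f$ continues to this disc, with $|r_f|\le2\delta$, and $F_t^f=\Phi_{t,0}(r_f,1)$ continues with it. Moreover
\begin{equation}\label{eq:disc}
|F_t^f(\lambda)|\le2\qquad\text{for }|\lambda-e|<2y,\quad t\ge0 .
\end{equation}
Indeed, this follows from Lemma~\ref{lem:synth}(i) if $\im\lambda>0$, and $\Phi_{t,0}(\lambda)$ is a contraction if $\im\lambda\le0$. Since $f\ge f_0$, all this applies to every $e\in\E$ with $y=\ell$.

\emph{Step 3: the fixed point.} Fix a horizon $T'>0$, and put $M_f(\lambda)=\max_{0\le t\le T'}|b_t^f(\lambda)|$. Define
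\[
\mathcal Tf(x)=\max\Big\{f_0(x),\ \max_{e\in\E,\ \ell\le y\le1}\Big[1-\chi\Big(\frac{M_f(e+iy)}{\sqrt\delta}\Big)\Big]\,\chi\Big(\frac{x-e}y\Big)\Big\}.
\]
By Lemma~\ref{lem:synth}, $\mathcal T$ is continuous for the uniform norm. The function $\mathcal Tf$ is $(1/\ell)$-Lipschitz, lies between $f_0$ and $1$, and vanishes outside $[-R,R]$.

If $\mathcal Tf(x)>0$ and $x\notin U$, then $|b_t^f(e+iy)|>2\sqrt\delta$ for some $t,e,y$ with $|x-e|<3y$. By Lemma~\ref{lem:synth}(ii), $|b_t^f(x+iy)|>2\sqrt\delta-\frac32\delta>\sqrt\delta$. Proposition~\ref{prop:max} and \eqref{eq:rf} now give
\[
\int\mathcal Tf\le|U|+\|r_f\|_2^2\le2|U| .
\]
So $\mathcal T$ maps $\mathcal K$ into itself. By Schauder's theorem, it has a fixed point $f$.

Let $e\in\E$. Let $y_e$ be the largest $y\in[\ell,1]$ with $M_f(e+iy)\ge3\sqrt\delta$, or $y_e=\ell$ if there is none. Since $f=\mathcal Tf$, we have $f=1$ on $[e-2y_e,e+2y_e]$. By Step 2, $2y_e<1$, and $b_t^f$ is holomorphic and bounded by $2$ on the disc $|\lambda-e|<2y_e$. For $t\le T'$ it is bounded by $3\sqrt\delta$ on the slit $\{e+iy:y_e\le y<2y_e\}$, by the choice of $y_e$. The harmonic measure of this slit in the slit disc, seen from the centre, is an absolute constant $2\gamma>0$. The two-constants theorem yields
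\begin{equation}\label{eq:over}
|b_t^f(e)|\le C\delta^\gamma\qquad\text{for all }e\in\E,\quad0\le t\le T' .
\end{equation}

\emph{Step 4: conclusion.} Let $T'\to+\infty$ along a sequence for which the fixed points converge in $\mathcal K$, and call $f$ the limit. The controls converge locally uniformly. The initial values at each $e\in\E$ converge too, because all the functions of $\mathcal K$ agree near $e$. So \eqref{eq:over} holds for the limit $f$ and all $t\ge0$.

We take $\uu=\uu_f$, and we let $Y_e(t)$ be the point represented by $F_t^f(e)$. Since $|F_t^f(e)|\ge1$, we have $\theta(Y_e(t))\le\pi|b_t^f(e)|$, which proves (ii). On $\E$ we have $\re h_f=1$, so that $|r_f-W|=\exp(-1)|W|\le\frac25|W|$. This proves (i).

By \eqref{eq:disc}, the functions $b_t^f$ are holomorphic and bounded by $2$ on the connected open set $\C_+\cup\{\dist(\lambda,\E)<2\ell\}$. By Lemma~\ref{lem:synth}(ii) and Fubini's theorem, they tend to zero in $L^2$ of a disc of $\C_+$ along a sequence of times. By Montel's theorem and the identity principle, they then tend to zero uniformly on $\E$ along the same sequence. This gives a time $T$ satisfying (iii).
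\eproof

\subsection{Asymptotic convergence to $\bX^-$}

Two spins with the same frequency and the same control stay at a constant distance. We can therefore use the solutions $Y_e$ to pull an arbitrary profile down by small steps.

\begin{proposition}\label{prop:pulse}
Let $\E$ be a nonempty compact null set, let the initial profile be continuous, and let $\varepsilon>0$. There are $T\ge1$ and a control $\uu\in C_c^\infty((0,T),\R^2)$ with $\|\uu\|_\infty,\|\uu\|_2\le\varepsilon$ such that, for all $e\in\E$ and $t\in[0,T]$,
\[
\theta(X_e(t))\le\theta(X_e(0))+\varepsilon,\qquad\theta(X_e(T))\le\varepsilon .
\]
\end{proposition}

\proof
Choose $\delta\le\delta_0$ so that the bound $C\delta^\gamma$ of Proposition~\ref{prop:step} is at most $\varepsilon/4$. The function $g(\vartheta)=\vartheta-\frac12\min\{\vartheta,\delta/2\}$ is increasing and $1$-Lipschitz on $[0,+\infty)$. Choose $m\ge1$ such that its $m$-th iterate satisfies $g^m(\pi)\le\varepsilon/4$, and put $\eta=\varepsilon/(20m)$.

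Since $\E$ is compact and totally disconnected, there is a continuous profile $\bX'$ with finitely many values whose distance from $\bX(0)$ is at most $\eta$. For each value choose a minimizing geodesic issued from $S$. Let $v(e)$ be the stereographic coordinate of the point at distance $\vartheta_e=\min\{\theta(X'_e),\delta/2\}$ from $S$ on the geodesic to $X_e'$. Then $v$ is continuous and $|v(e)|=\tan(\vartheta_e/2)\le\frac58\vartheta_e<\delta/2$.

Apply Proposition~\ref{prop:step}. The geodesic distance of two points is at most twice the distance of their stereographic coordinates. So $Y_e(0)$ lies within $\frac12\vartheta_e+2\eta$ of the point $v(e)$, and its distance from $X_e(0)$ is at most
\[
\eta+\big(\theta(X_e')-\vartheta_e\big)+\tfrac12\vartheta_e+2\eta=g(\theta(X'_e))+3\eta\le g(\theta(X_e(0)))+4\eta .
\]
This distance is constant in time. Hence $\theta(X_e(t))\le\theta(X_e(0))+4\eta+\varepsilon/4$ while the control acts, and at the end $\theta(X_e)\le g(\theta(X_e(0)))+5\eta$.

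The new profile is continuous, so we can perform this step $m$ times. We obtain a piecewise continuous control that satisfies all the required inequalities with $\varepsilon/2$ in place of $\varepsilon$. Free evolution does not change $\theta$, so we may assume $T\ge1$. Finally we truncate the control near the endpoints and mollify it. This does not increase its norms, and it moves the solutions by at most the $L^1$ distance between the two controls, which can be made smaller than $\varepsilon/2$.
\eproof

\begin{theorem}\label{th:union}
Let $\E=\bigcup_{j\ge1}\E_j$, where the $\E_j$ are nonempty compact null sets, and let the initial profile be continuous on each $\E_j$. For every $\varepsilon>0$, problem {\bf (P)} is solved by a $C^\infty$ control with $\|\uu\|_\infty,\|\uu\|_2\le\varepsilon$. The convergence is uniform on each $\E_j$, and $\theta(X_e(t))\le\theta(X_e(0))+\varepsilon$ for all $e\in\E_1$ and $t\ge0$.
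\end{theorem}

\proof
Taking finite unions, we may assume that the $\E_j$ increase. Put $\varepsilon_j=2^{-j}\varepsilon$. At stage $j=1,2,\dots$ we apply Proposition~\ref{prop:pulse} to $\E_j$, $\varepsilon_j$ and the current profile, which is still continuous on $\E_j$. The concatenated control is smooth on $[0,+\infty)$ and has the required norms. During the first stage, $\theta(X_e(t))\le\theta(X_e(0))+\varepsilon_1$ on $\E_1$. During stage $j+1$, we have $\theta(X_e(t))\le\varepsilon_j+\varepsilon_{j+1}$ on $\E_j$. All the assertions follow.
\eproof

We can now state the main result.

\begin{theorem}\label{th:main}
For a nonempty compact set $\E\subset\R$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\E$ has Lebesgue measure zero.
\item For every continuous initial profile and every $\varepsilon>0$, problem {\bf (U)} is solved by a $C^\infty$ control such that $\|\uu\|_\infty\le\varepsilon$, $\|\uu\|_2\le\varepsilon$, and
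\[
\theta(X_e(t))\le\theta(X_e(0))+\varepsilon\qquad\text{for all }e\in\E,\quad t\ge0 .
\]
\item For every continuous initial profile, problem {\bf (P)} has a solution.
\item For at least one constant initial profile other than $\bX^-$, problem {\bf (P)} has a solution.
\end{enumerate}
\end{theorem}

\proof
Theorem~\ref{th:union} with $\E_j=\E$ shows that (a) implies (b). Clearly (b) implies (c), and (c) implies (d). By Theorem~\ref{th:neg}, (d) implies (a).
\eproof

\begin{corollary}
If $\E\subset\R$ is countable, then {\bf (P)} can be solved from every initial state, by a smooth control of arbitrarily small amplitude and energy.
\end{corollary}

\proof
Apply Theorem~\ref{th:union} with finite sets $\E_j$.
\eproof

\begin{corollary}
Let $\mu$ be a nonzero finite positive Borel measure on $\R$. Every Borel initial profile admits a control such that $X_e(t)\to S$ for $\mu$-almost every $e$ if and only if $\mu$ is singular with respect to Lebesgue measure.
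\end{corollary}

\proof
If $\mu$ is singular, inner regularity and Lusin's theorem give compact null sets $\E_j$, on each of which the profile is continuous, and whose union carries $\mu$. Then Theorem~\ref{th:union} applies. Conversely, if the constant profile $N$ can be driven down $\mu$-almost everywhere, then $\mu$ is carried by the null set of Theorem~\ref{th:neg}.
\eproof

\begin{remark}
Let $\E$ be compact. If $|\E|=0$, Proposition~\ref{prop:pulse} defines a sampled feedback: measure the profile, apply the control that corresponds to $\varepsilon=\frac12\max_e\theta(X_e)$ (or zero, at $\bX^-$), and repeat. The uniform distance from $\bX^-$ is at least halved from one measurement to the next, and it grows by a factor at most $3/2$ in between. So $\bX^-$ is globally asymptotically stable in $C(\E,S^2)$. If $|\E|>0$, no feedback that generates locally integrable controls makes $\bX^-$ even locally attractive, because Theorem~\ref{th:neg} applies to constant profiles arbitrarily close to it.
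\end{remark}

\section{Conclusions}

For a compact set of Larmor frequencies, the possibility of driving every continuous profile to the ``down'' position depends only on Lebesgue measure. Compact null sets, including those of Hausdorff dimension one, behave in this respect like the finite sets of \cite{CG}, while every compact set of positive measure behaves like an interval.

The controls come from a fixed point theorem and require the knowledge of the whole profile. We obtain no rate of convergence. We also leave open whether, for every compact null set, uniform convergence from an open dense set of profiles can be produced by a continuous static feedback, as it is in \cite{CG} for finite sets.

\end{document}
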